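# Concave smoothing of the receiver operating characteristic curve and its cost in partial area

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing two samples with a common positive kernel gives an estimate of the receiver operating characteristic curve. We ask when the kernel can be chosen to make the whole estimated curve concave, and how much partial area this costs. For samples with different empirical distributions, such a kernel exists if and only if the diseased sample has the larger mean. For bounded scores with regular densities and a likelihood ratio whose slope is bounded away from zero, concavity is compatible with the usual central limit theorem. For normal scores with unit variances and mean difference $\mu>0$, it is not. Rescaling any fixed kernel then costs at least order $1/\log n$. The smallest error over all positive kernels, including those chosen from the data, is $\exp\{-(z(\mu)+o_{\mathbb P}(1))\sqrt{2\log n}\}$, where $z(\mu)$ solves $z\tanh(\mu z/4)=\mu$. Explicit delta-sequences come arbitrarily close to this constant.

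**Keywords:** receiver operating characteristic curve; partial area; delta-sequence; concavity; likelihood ratio order; independent noise

## 1 Introduction

Let $F$ and $G$ be the cumulative distribution functions (cdfs) of a test score among healthy and diseased patients. The receiver operating characteristic (ROC) curve is

$$ROC(v)=1-G(F^{-1}(1-v))\quad\text{for }0\le v\le1. \tag{1}$$

[Li and Potiron] estimate this curve and its partial area by smoothing both samples with one positive delta-sequence, that is, a sequence of probability densities concentrating at the origin. The sequence need not come from rescaling a fixed kernel. We ask whether this freedom can make the estimated curve concave, and at what loss of accuracy.

Concave ROC curves are called proper. They correspond to tests for which a higher score is never weaker evidence of disease. A curve that is not concave can be improved by randomizing between thresholds, so concavity is often demanded of an estimate (see [Pesce et al., 2010] and [Gneiting and Vogel, 2018]).

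The established approaches build the constraint into the fit. [Metz and Pan, 1999] use a parametric family. [Dykstra et al., 1995] and [Westling et al., 2023] maximize a constrained likelihood. Smooth constrained estimators are given in [Lloyd, 2002], [Yu et al., 2017] and [Hu et al., 2022]. Obtaining a shape by smoothing alone goes back to the critical bandwidth for unimodality of [Silverman, 1981]. [Hall and York, 2001] point out that sample extremes govern that bandwidth when the support is unbounded. On a compact interval, an estimator with a uniformly consistent derivative inherits the sign of a nonvanishing derivative, a principle used in [Mammen et al., 2001].

Smoothing amounts to adding independent noise to both scores, so the question also belongs to the theory of stochastic orders. Log-concave noise preserves the likelihood ratio order ([Keilson and Sumita, 1982]). [Pomatto et al., 2020] show that noise can create an order: if the means are finite and strictly ordered, some noise yields first-order stochastic dominance. [Mu et al., 2024] obtain such dominance from sufficiently wide noise with exponential tails. These results place the ROC curve above the diagonal, which is weaker than concavity. We know of no earlier work that optimizes over all kernels subject to concavity.

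Theorem 1 strengthens the conclusion of [Pomatto et al., 2020] to the likelihood ratio order under exponential moments, and shows that finite means do not suffice. Theorem 2 gives concavity together with a central limit theorem (CLT) for regular bounded scores. Theorems 3 and 4 concern normal scores with equal variances. Theorem 3 shows that the best error for a rescaled kernel has order $1/\log n$. Theorem 4, the main result, determines the best error over all kernels, with the exact constant in the exponent. This error is smaller than every negative power of $\log n$ and larger than every negative power of $n$.

The proof of Theorem 4 balances two requirements. A narrow kernel leaves isolated bumps at the largest observations, and mass carried from the body of the sample must cover them. Mass carried over a distance $z$ needs weight about $e^{-z\sqrt{2\log n}}$, so long distances are cheap. But if $z>z(\mu)$, the likelihood ratio decreases where the carried mass takes over.

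## 2 Setting

The data are two independent i.i.d. samples $X_1,\dots,X_n\sim F$ and $Y_1,\dots,Y_m\sim G$ on $\mathbb R$, with empirical cdfs $F_n$ and $G_m$. In asymptotic statements, $n/m\to\lambda\in(0,\infty)$. We identify a cdf with its measure. We use $F^{-1}(p)=\inf\{t:F(t)\ge p\}$, so that $ROC(1)=1$. For fixed $0\le v_0<v\le1$, the partial area is

$$pROC=\int_{v_0}^{v}ROC(u)\,du .$$

A pair $(A,B)$ of continuous cdfs is *proper* if its ROC curve is concave on $[0,1]$. By [Dümbgen and Mösching, 2023], this is equivalent to the likelihood ratio order:

$$B(I)A(I')\le A(I)B(I')\quad\text{whenever the Borel set }I\text{ lies to the left of the Borel set }I'. \tag{2}$$

For positive, locally Lipschitz densities $a$ and $b$, it is equivalent to $ab'-a'b\ge0$ almost everywhere.

The ordinal dominance curve $F(G^{-1}(v))$ of two continuous, strictly increasing cdfs is the ROC curve of $(-Y,-X)$. It therefore needs no separate treatment.

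We write $\varphi$ for the standard normal density, and

$$T=\sqrt{2\log n}.$$

## 3 Estimation

A *kernel* is any probability density $\delta$ on $\mathbb R$. Put $\widehat F=F_n*\delta$ and $\widehat G=G_m*\delta$, with densities

$$\widehat f(t)=\frac1n\sum_{i=1}^n\delta(t-X_i),\qquad \widehat g(t)=\frac1m\sum_{j=1}^m\delta(t-Y_j).$$

Substitution in (1) gives $\widehat{ROC}_\delta$ and its partial area $\widehat{pROC}_\delta$. This is the estimator of [Li and Potiron], with the densities integrated from $-\infty$ and the Riemann sum replaced by its limit.

We call $\delta$ *concavifying* if $(\widehat F,\widehat G)$ is proper. For a class $\mathcal D$ of kernels, the cost of concavity is

$$e_n(\mathcal D)=\inf\big\{|\widehat{pROC}_\delta-pROC|:\ \delta\in\mathcal D\text{ is concavifying}\big\},$$

with $\inf\emptyset=\infty$. The infimum is taken after the data are seen. A lower bound on it thus covers every rule for selecting the kernel, even one that knows $F$ and $G$. Probabilities involving it may be read as outer probabilities.

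For a kernel $K$, let $\mathcal D(K)=\{h^{-1}K(\cdot/h):h>0\}$. Let $\mathcal D_{\rm all}$ be the class of all kernels.

The upper bounds use two constructions. The first is the rescaled kernel

$$\delta(x)=\frac1{4h}\Big(1+\frac{|x|}h\Big)e^{-|x|/h}. \tag{3}$$

For the second, fix $z>0$ and $1/2<a<b<1$. Put $\varepsilon=e^{-azT}$ and $s=bT$, and let

$$\delta(x)=\frac{1-2\varepsilon}{\varepsilon}\Big(1-\frac{|x|}{\varepsilon}\Big)_++\varepsilon s^2(|x|-z)_+\,e^{-s(|x|-z)}. \tag{4}$$

This kernel has a narrow central spike and two faint shoulders starting at $\pm z$. It is a positive delta-sequence in the sense of Condition 1 in [Li and Potiron].

## 4 Theory

We begin with existence. The first theorem applies to population and empirical distributions alike.

**Theorem 1.** *Let $X\sim F$ and $Y\sim G$ satisfy $\mathbb Ee^{-sX}+\mathbb Ee^{sY}<\infty$ for some $s>0$. The following are equivalent.*

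*(i) For some kernel $\delta$, the pair $(F*\delta,G*\delta)$ is proper and $F*\delta\ne G*\delta$.*

*(ii) $\mathbb Ee^{s|X|}+\mathbb Ee^{s|Y|}<\infty$ for some $s>0$, and $\mathbb EX<\mathbb EY$.*

*(iii) The logistic kernel with any sufficiently large bandwidth satisfies (i).*

*Moreover, every kernel in (i) has $\int e^{s|x|}\delta(x)dx<\infty$ for some $s>0$.*

For example, let $X$ be Pareto with finite mean and let $Y$ be bounded with a larger mean. Some noise makes $Y$ stochastically larger than $X$, by [Pomatto et al., 2020]. By Theorem 1, no kernel produces a concave curve other than the diagonal.

**Corollary 1.** *If $F_n\ne G_m$, a concavifying kernel exists if and only if the sample means satisfy $\overline X<\overline Y$. Every concavifying kernel then has an exponential moment.*

Wide kernels push the curve towards the diagonal. Under the next condition, narrow ones suffice.

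**Condition 1.** (a) $F$ and $G$ are supported on $[0,1]$, where their densities $f$ and $g$ are Lipschitz and strictly positive.

(b) For some $c>0$, we have $(g/f)(y)-(g/f)(x)\ge c(y-x)$ whenever $0\le x<y\le1$.

**Theorem 2.** *Assume Condition 1. Use the kernel (3) with $nh^3/\log n\to\infty$ and $nh^4\to0$. It is concavifying with probability tending to one. If $0<v_0<v<1$, then $\sqrt n(\widehat{pROC}_\delta-pROC)$ converges in distribution to a centered normal variable with variance*

$$\int_{v_0}^v\!\int_{v_0}^v\Big[\lambda\{R(\min(u,w))-R(u)R(w)\}+R'(u)R'(w)\{\min(u,w)-uw\}\Big]du\,dw, \tag{5}$$

*where $R=ROC$.*

Expression (5) is the asymptotic variance of the unsmoothed estimator, so concavity is free to first order. It differs from (18) in [Li and Potiron] because the limiting covariance of the cdf estimator is $F(s)(1-F(t))$ for $s\le t$, whereas their Lemma 6 has $F(s)(1-F(s))$.

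The shape of the kernel matters in Theorem 2. With the Gaussian kernel, $\widehat g/\widehat f\to0$ at $+\infty$ whenever the largest observation is healthy, and then no bandwidth is concavifying.

We turn to the standard model of ROC analysis. A binormal curve is concave only when the two variances agree, and we take them to be one.

**Condition 2.** $F=N(0,1)$ and $G=N(\mu,1)$ for a fixed $\mu>0$.

**Theorem 3.** *Assume Condition 2. For every fixed kernel $K$,*

$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(e_n(\mathcal D(K))\le c/\log n\big)=0.$$

*The kernel (3) with $h=(\log n)^{-1/2}$ is concavifying with probability tending to one, and its error in partial area is $O_{\mathbb P}(1/\log n)$.*

General delta-sequences do much better. Let $z(\mu)$ be the unique positive solution of

$$z\tanh(\mu z/4)=\mu .$$

Since $\tanh x<\min(x,1)$ for $x>0$, we have $z(\mu)>\max(2,\mu)$. For instance, $z(1)\approx2.09$ and $z(2)\approx2.40$.

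**Theorem 4.** *Assume Condition 2. Then*

$$-\frac{\log e_n(\mathcal D_{\rm all})}{\sqrt{2\log n}}\ \xrightarrow{\ \mathbb P\ }\ z(\mu).$$

*If $z<z(\mu)$, the kernel (4) is concavifying with probability tending to one, and its error in partial area is $O_{\mathbb P}(e^{-az\sqrt{2\log n}})$.*

Thus, under Condition 2, no choice of a common kernel gives both a concave curve with probability tending to one and a root-$n$ consistent partial area. The choice $z=2$ in (4) works for every $\mu>0$, so improving on all rescaled kernels does not require knowing $\mu$.

## 5 Discussion

Under Condition 2, the generality of delta-sequences changes the attainable rate, although it cannot restore the CLT. The lower bounds have two restrictions. First, both samples are smoothed with the same kernel, as in [Li and Potiron]. Second, concavity is required on all of $[0,1]$, and the violations found in the proofs occur at false positive rates tending to zero. The bounds do not apply to concavity on a fixed interior window, or to estimators that are projected onto the concave curves after smoothing.

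## References

[Brascamp and Lieb, 1976] Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 22.

[Dümbgen and Mösching, 2023] Dümbgen, L. and Mösching, A. On stochastic orders and total positivity. *ESAIM: Probability and Statistics*, 27. arXiv:2209.07868.

[Dykstra et al., 1995] Dykstra, R., Kochar, S. and Robertson, T. Inference for likelihood ratio ordering in the two-sample problem. *Journal of the American Statistical Association*, 90.

[Gneiting and Vogel, 2018] Gneiting, T. and Vogel, P. Receiver operating characteristic (ROC) curves. arXiv:1809.04808.

[Hall and York, 2001] Hall, P. and York, M. On the calibration of Silverman's test for multimodality. *Statistica Sinica*, 11.

[Hsieh and Turnbull, 1996] Hsieh, F. and Turnbull, B. W. Nonparametric and semiparametric estimation of the receiver operating characteristic curve. *Annals of Statistics*, 24.

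[Hu et al., 2022] Hu, D., Yuan, M., Yu, T. and Li, P. Statistical inference for the two-sample problem under likelihood ratio ordering, with application to the ROC curve estimation. arXiv:2205.00505.

[Jaeschke, 1979] Jaeschke, D. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Annals of Statistics*, 7.

[Keilson and Sumita, 1982] Keilson, J. and Sumita, U. Uniform stochastic ordering and related inequalities. *Canadian Journal of Statistics*, 10.

[Li and Potiron] Li, C. Y. and Potiron, Y. Nonparametric local estimation of the partial area under the receiver operating characteristic curve. Working paper.

[Lloyd, 2002] Lloyd, C. J. Estimation of a convex ROC curve. *Statistics & Probability Letters*, 59.

[Mammen et al., 2001] Mammen, E., Marron, J. S., Turlach, B. A. and Wand, M. P. A general projection framework for constrained smoothing. *Statistical Science*, 16.

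[Metz and Pan, 1999] Metz, C. E. and Pan, X. "Proper" binormal ROC curves: theory and maximum-likelihood estimation. *Journal of Mathematical Psychology*, 43.

[Mu et al., 2024] Mu, X., Pomatto, L., Strack, P. and Tamuz, O. Background risk and small-stakes risk aversion. *American Economic Review: Insights*, 6.

[Pesce et al., 2010] Pesce, L. L., Metz, C. E. and Berbaum, K. S. On the convexity of ROC curves estimated from radiological test results. *Academic Radiology*, 17.

[Pomatto et al., 2020] Pomatto, L., Strack, P. and Tamuz, O. Stochastic dominance under independent noise. *Journal of Political Economy*, 128.

[Silverman, 1981] Silverman, B. W. Using kernel density estimates to investigate multimodality. *Journal of the Royal Statistical Society B*, 43.

[van der Vaart and Wellner, 1996] van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer.

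[Westling et al., 2023] Westling, T., Downes, K. J. and Small, D. S. Nonparametric maximum likelihood estimation under a likelihood ratio order. *Statistica Sinica*, 33.

[Yu et al., 2017] Yu, T., Li, P. and Qin, J. Density estimation in the two-sample problem with likelihood ratio ordering. *Biometrika*, 104.

# Supplementary materials

## 6 Proofs

Positive constants $c$ and $C$ may change from line to line and do not depend on $n$. Unless stated otherwise, $Z$ has density $\delta$, and $X$, $Y$, $Z$ are independent. The densities of $F*\delta$ and $G*\delta$ are $f_\delta$ and $g_\delta$. We put

$$W=f_\delta g_\delta'-f_\delta'g_\delta,\qquad \widehat W=\widehat f\,\widehat g'-\widehat f'\widehat g .$$

*Proof of Theorem 1.* Assume (i). By (2), $Y+Z$ is stochastically larger than $X+Z$. Their laws differ, so $\mathbb P(X+Z>t_0)<\mathbb P(Y+Z>t_0)$ for some $t_0$. Applying (2) to $(t_0,t]$ and $(t,\infty)$ gives a $\theta<1$ such that

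$$\mathbb P(X+Z>t)\le\theta\,\mathbb P(Y+Z>t)\quad\text{for all }t\ge t_0 .$$

Let $\psi(t)=e^{s\min(t,N)}$. Integrating against $\psi'$ gives

$$\mathbb E\psi(X+Z)\le e^{st_0}+\theta\,\mathbb E\psi(Y+Z).$$

Since $e^{-sx_-}\psi(t)\le\psi(t+x)\le e^{sx_+}\psi(t)$, it follows that

$$\big(\mathbb Ee^{-sX_-}-\theta\,\mathbb Ee^{sY_+}\big)\,\mathbb E\psi(Z)\le e^{st_0}.$$

The first factor tends to $1-\theta>0$ as $s\downarrow0$. Fixing a small $s$ and letting $N\to\infty$, we get $\mathbb Ee^{sZ}<\infty$. The stochastic order then gives $\mathbb Ee^{sX}\le\mathbb Ee^{sY}<\infty$. The same argument for $(-Y,-X,-Z)$ controls the left tails of $Z$ and $Y$. All three means are therefore finite, and the strict stochastic order gives $\mathbb EX<\mathbb EY$. This proves (ii) and the last assertion.

Assume (ii), and let $\delta(x)=(s/2)\cosh^{-2}(sx)$. Then $\delta'/\delta=-2s\tanh(sx)$, so

$$W(t)=\frac{s^3}2\,\mathbb E\,\frac{\sinh(s(Y-X))}{\cosh^3(s(t-X))\cosh^3(s(t-Y))}.$$

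We have $|\log\cosh(st)-\log\cosh(s(t-x))|\le s|x|$. By dominated convergence, as $s\downarrow0$,

$$2s^{-4}\cosh^6(st)\,W(t)\to\mathbb EY-\mathbb EX>0\quad\text{uniformly in }t.$$

Hence $W>0$ everywhere for small $s$, which is (iii). Clearly (iii) implies (i). □

*Proof of Corollary 1.* If $F_n*\delta=G_m*\delta$, the characteristic functions of $F_n$ and $G_m$ agree near zero. They are entire, so $F_n=G_m$. This case is excluded, and Theorem 1 applies to $(F_n,G_m)$. □

The first lemma controls sampling error simultaneously for all kernels.

**Lemma 1.** *Let $F$ be continuous. With probability tending to one, every interval $I$ satisfies*

$$|F_n(I)-F(I)|\le C\Big(\sqrt{F(I)\log n/n}+\log n/n\Big).$$

*On the same event, this bound holds with $(F_n*\delta,F*\delta)$ in place of $(F_n,F)$, for every $\delta\ge0$ with $\int\delta\le1$.*

*Proof of Lemma 1.* Apply Bernstein's inequality and a union bound to the $O(n^2)$ intervals whose endpoints are quantiles of orders $k/n$. Any interval lies between two of these whose masses differ by at most $2/n$. For the second assertion, integrate the bound for $I-x$ against $\delta(x)dx$ and use the Cauchy–Schwarz inequality. □

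The next lemma explains the tails chosen in (3) and (4).

**Lemma 2.** *Suppose that $\delta(x)=(\alpha+\alpha'|x|)e^{-s|x|}>0$ for $|x|>z$, and that all observations lie in $[x_0,x_1]$. On each of $(-\infty,x_0-z)$ and $(x_1+z,\infty)$, the densities $\widehat f,\widehat g$ are positive and $\widehat W$ has constant sign.*

*Proof of Lemma 2.* On the right half-line, $\widehat f=(a_0+a_1t)e^{-st}$ and $\widehat g=(b_0+b_1t)e^{-st}$ for some coefficients. Thus $\widehat W=(a_0b_1-a_1b_0)e^{-2st}$. The left half-line is symmetric. □

*Proof of Theorem 2.* Symmetrization gives

$$W(t)=\iint_{0\le x<y\le1}\big[\delta(t-x)\delta'(t-y)-\delta'(t-x)\delta(t-y)\big]\big[f(x)g(y)-f(y)g(x)\big]dx\,dy .$$

The second bracket is at least $c(y-x)$. Since $(\log\delta)''(x)=-(h+|x|)^{-2}$, the first is nonnegative, and it is at least $ch^{-4}(y-x)$ when $x$ and $y$ are within $h$ of $t$. Hence $W\ge c$ on $[0,1]$.

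Write $\delta$, $(\delta')_+$ and $(\delta')_-$ as integrals of the indicators of their level sets, which are intervals. Lemma 1 gives

$$\|\widehat f-f_\delta\|_\infty+h\|\widehat f'-f_\delta'\|_\infty=O_{\mathbb P}\big(\sqrt{\log n/(nh)}\big).$$

Also $f_\delta+h|f_\delta'|\le C$, and the same bounds hold for the second sample. Therefore

$$\|\widehat W-W\|_\infty=O_{\mathbb P}\big(\sqrt{\log n/(nh^3)}\big)=o_{\mathbb P}(1).$$

With probability tending to one, $\widehat W>0$ on $[0,1]$. The observations lie in $(0,1)$, so Lemma 2 extends this to $\mathbb R$.

For the CLT, let $\alpha_n=\sqrt n(F_n-F)$. Then $\sqrt n(\widehat F-F)=\alpha_n*\delta+\sqrt n(F*\delta-F)$. Asymptotic equicontinuity gives $\|\alpha_n*\delta-\alpha_n\|_\infty=o_{\mathbb P}(1)$. On compact subsets of $(0,1)$, we have $F*\delta-F=O(h^2)=o(n^{-1/2})$, because $f$ is Lipschitz and $\delta$ is even. The same holds for $G$.

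The delta method for inversion and composition ([van der Vaart and Wellner, 1996], Section 3.9) now shows that $\sqrt n(\widehat{ROC}_\delta-R)$ converges weakly in $\ell^\infty[v_0,v]$ to $\sqrt\lambda B_1(R)+R'B_2$. Here $B_1,B_2$ are independent Brownian bridges, as in [Hsieh and Turnbull, 1996]. Integration gives (5). □

From now on, Condition 2 is in force. We measure the size of a kernel by

$$\omega(\delta)=\inf_{x\in\mathbb R}\mathbb E\min\{(Z-x)^2,1\}.$$

The following lemma converts size into lost area.

**Lemma 3.** *Let $\xi_n=\|F_n-F\|_\infty+\|G_m-G\|_\infty=O_{\mathbb P}(n^{-1/2})$. With constants independent of $\delta$, every kernel satisfies*

$$pROC-\widehat{pROC}_\delta\ge c\,\omega(\delta)-\xi_n ,$$

*and every even kernel satisfies $|pROC-\widehat{pROC}_\delta|\le C\,\mathbb EZ^2+\xi_n$.*

*Proof of Lemma 3.* The partial area of a continuous pair $(A,B)$ is $\int H(A)\,dB$, where $H(x)$ is the length of $[0,x]\cap[1-v,1-v_0]$. It is therefore 1-Lipschitz in each cdf for the supremum norm. So $\widehat{pROC}_\delta$ is within $\xi_n$ of the partial area of $(F*\delta,G*\delta)$. For even $\delta$, Taylor's formula gives $\|F*\delta-F\|_\infty\le C\,\mathbb EZ^2$, and likewise for $G$. This proves the second claim.

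For the first, fix $u\in(0,1)$. Let $q=F^{-1}(1-u)$, $t=(F*\delta)^{-1}(1-u)$ and $r(x)=e^{\mu x-\mu^2/2}$. Since $\mathbb EF(t-Z)=F(q)$, smoothing lowers the population curve at $u$ by

$$\mathbb EG(t-Z)-G(q)=\mathbb E\int_q^{t-Z}\{r(x)-r(q)\}\varphi(x)\,dx .$$

The inner integral is nonnegative. For $q$ in a compact set, it is at least $c\min\{(t-Z-q)^2,1\}$. Integrate over $u\in[v_0,v]$. □

We next check that the kernels (3) and (4) keep the population likelihood ratio increasing, with a margin. Its logarithmic derivative is

$$D(t)=(\log f_\delta)'(t-\mu)-(\log f_\delta)'(t).$$

**Lemma 4.** *Let $\delta$ be the kernel (3) with $h=(\log n)^{-1/2}$, or the kernel (4) with $z<z(\mu)$. For large $n$, we have $D(t)\ge cT^{-2}$ for all $|t|\le2T$.*

*Proof of Lemma 4.* The inequality of [Brascamp and Lieb, 1976] states that a density $e^{-U}$ on an interval, with $U''>0$, has variance at most $\int e^{-U}/U''$. Together with Jensen's inequality, it gives

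$$U''(x)\ge1+(1+|x|)^{-2}\quad\Longrightarrow\quad\text{variance}\le1-\frac1{5+2\,\text{mean}^2}. \tag{6}$$

*Kernel (3).* The quantity $1+(\log f_\delta)''(t)$ is the variance of the density proportional to $\delta(x)e^{tx-x^2/2}$. This density satisfies (6). Its mean vanishes at $t=0$, and the derivative of the mean in $t$ is the variance. The mean is thus at most $|t|$ in absolute value. Hence $(\log f_\delta)''(t)\le-1/(5+2t^2)$, and the claim follows.

*Kernel (4).* Since $D(t)=D(\mu-t)$, it suffices to treat $\mu/2\le t\le3T$. Let

$$M(t)=\int_z^\infty e^{tx-x^2/2}\delta(x)\,dx .$$

On $[-\mu/2,3T]$ we have $f_\delta/\varphi=1+M+r_n$, with $|r_n|+|r_n'|=O(\varepsilon T)$. Indeed, the spike has half-width $\varepsilon$ and mass $1-2\varepsilon$. The left shoulder and its derivative contribute at most $\varepsilon\sup_{y>0}(1+y)e^{\mu y/2-y^2/2}$.

Furthermore, $M'/M=z+\kappa$, where $\kappa(t)$ is the mean of the density proportional to $xe^{(t-z-s)x-x^2/2}$ on $(0,\infty)$. Comparison with a gamma density gives $0<\kappa(t)\le2/(s+z-t)$ for $t<s+z$. By (6), we have $0<\kappa'\le1$, so $\kappa=O(T)$ on our range. Using (6) again, $\kappa'\le1-cT^{-2}$ there. It follows that

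$$D(t)=\mu-\{u(t)-u(t-\mu)\}+O(\varepsilon T^2),\qquad u=(z+\kappa)\frac{M}{1+M}.$$

Suppose first that $t\le(a+b)T/2$. Then $\kappa=O(1/T)$ on $[t-\mu,t]$, and $\log M$ increases by $\mu z+O(1/T)$ over this interval. The logistic function $e^y/(1+e^y)$ increases by at most $\tanh(d/4)$ over an interval of length $d$. Since $z<z(\mu)$,

$$u(t)-u(t-\mu)\le z\tanh(\mu z/4)+O(1/T)\le\mu-c .$$

Suppose now that $t\ge(a+b)T/2$. Then $M(t-\mu)\ge c\varepsilon e^{zt}\ge ce^{(b-a)zT/2}$. Hence

$$u(t)-u(t-\mu)=\kappa(t)-\kappa(t-\mu)+O(Te^{-cT})\le\mu-cT^{-2}.\qquad\square$$

This margin exceeds the sampling error over the whole range of the data.

**Lemma 5.** *Both kernels of Lemma 4 are concavifying with probability tending to one.*

*Proof of Lemma 5.* For the kernel (3), put $z=0$ and $s=1/h=T/\sqrt2$. In both cases $s=bT$ with $1/2<b<1$. The explicit formulas give two bounds:

- The total variations of $\delta$ and $\delta'$ on $[x,x+1]$, and $|\delta'(x)|$, are at most $(1+|x|)e^{CT-s|x|}$.
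- The mass of $\delta$ within distance $z+1$ of $x$ is at least $e^{-CT-s|x|}$.

Let $\rho(t)=\min_x\{x^2/2+s|t-x|\}$. It equals $t^2/2$ for $|t|\le s$ and $s|t|-s^2/2$ otherwise. The minimizer lies in $[-s,s]$, and the minimized function is strongly convex. The two bounds therefore give, for $|t|\le T+2\mu+z+1$,

$$f_\delta(t)\ge e^{-\rho(t)-CT},\qquad|f_\delta'(t)|\le e^{-\rho(t)+CT}. \tag{7}$$

By [Jaeschke, 1979], the supremum over $\mathbb R$ of $\sqrt n|F_n-F|/\sqrt{F(1-F)}$ is $O_{\mathbb P}(\sqrt{\log\log n})$. So with probability tending to one,

$$|F_n(x)-F(x)|\le Te^{-T^2/4-x^2/4}\quad\text{for all }x.$$

Integrate by parts, and use $(t-x)^2/4\ge t^2/4-|t||x|/2$ together with $|t|/2\le s-1$. For almost every $t$ in the above range,

$$|\widehat f-f_\delta|(t)+|\widehat f'-f_\delta'|(t)\le\int|F_n-F|(t-x)\,\big(|d\delta|+|d\delta'|\big)(x)\le e^{-T^2/4-t^2/4+CT}. \tag{8}$$

The function $T^2/4+t^2/4-\rho(t)$ decreases in $|t|$ on $[0,2s]$, and equals $(T-s)^2/2$ at $|t|=T$. It is thus at least $cT^2$ on our range. By (7) and (8), we have $\widehat f>0$ and

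$$\widehat f'/\widehat f=f_\delta'/f_\delta+O(e^{-cT^2}).$$

The same holds for $\widehat g$, after translation by $\mu$. Lemma 4 now gives $\widehat W>0$ for almost every $|t|\le T+\mu+z+1$. With probability tending to one, all observations lie in $[-T,T+\mu]$. Lemma 2 extends the inequality to the rest of the line. □

*Proof of Theorem 3.* The upper bound follows from Lemmas 3 and 5.

For the lower bound, let $Z$ have density $K$. If $Z$ has no exponential moment, then by Corollary 1 almost surely no rescaling of $K$ is concavifying. Otherwise we may rescale $K$ so that $\mathbb P(|Z|\ge x)\le Ce^{-x}$.

We have $\omega(h^{-1}K(\cdot/h))\ge\omega(K)\min(h^2,1)$ and $\omega(K)>0$. By Lemma 3, it suffices to prove

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P(\text{some bandwidth }h\le\eta/T\text{ is concavifying})=0 .$$

Fix a small $\eta$. The constants below do not depend on $\eta$ or on $h\le\eta/T$. Let $\tau>0$ solve $n\varphi(\tau)=T\eta^{-1/4}$, so that $\tau=T-o(1)$. Put $\ell=\sqrt\eta/T$.

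With probability at least $1-\exp(-c\eta^{-1/4})$, some $X_i$ lies in $[\tau,\tau+1/T]$. Let $I'$ be the interval of length $\ell$ centered at such an observation. Then

$$n\widehat F(I')\ge\mathbb P\big(|Z|\le1/(2\sqrt\eta)\big)\ge1/2 .$$

Let $I$ be the interval of length $\ell$ centered at $\tau-1/T$. For all $h\le\eta/T$,

$$n\widehat F(I)\le C\sum_i\exp\{-T\operatorname{dist}(X_i,I)/\eta\}.$$

Since $\varphi(x)\le\varphi(\tau)e^{T|x-\tau|}$, the right side has expectation at most $Cn\varphi(\tau)(\ell+\eta/T)\le C\eta^{1/4}$. It is therefore at most $\eta^{1/8}$ with probability at least $1-C\eta^{1/8}$.

For $|t-\tau|\le2/T$, the density

$$g_\delta(t)=\varphi(t-\mu)\,\mathbb Ee^{(t-\mu)hZ-h^2Z^2/2}$$

lies between two constant multiples of $\varphi(\tau-\mu)$. Also $m\ell\varphi(\tau-\mu)/\log m\to\infty$. By Lemma 1, with probability tending to one, $\widehat G(I)\ge c\,\widehat G(I')>0$ for all these $h$. For small $\eta$, the pair $I,I'$ then violates (2). □

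The last lemma is the obstruction for arbitrary kernels.

**Lemma 6.** *Let $z>z(\mu)$. With probability tending to one, no kernel with $\omega(\delta)\le e^{-zT}$ is concavifying.*

*Proof of Lemma 6.* Translating $\delta$ does not change the estimated curve. We may thus assume $\mathbb E\min(Z^2,1)\le2e^{-zT}$. Choose $\zeta\in(z(\mu),z)$. Since $z(\mu)>\mu$, there is $d\in(0,\mu)$ such that

$$\zeta\tanh\{\zeta(\mu-d)/4\}>\mu\qquad\text{and}\qquad\mu+4d<\zeta. \tag{9}$$

Put

$$\ell=T^{-2},\qquad w=e^{-\zeta T/2},\qquad I_t=[t,t+\ell],\qquad\tau=T-\mu/2-2d .$$

All $o(1)$ terms below are uniform in $\delta$ and $t$. The estimates hold on an event that does not depend on $\delta$ and has probability tending to one.

*Step 1: probabilities of short intervals.* Let $\overline Z=Z-U$, where $U$ is independent and uniform on $[0,\ell]$. Then

$$(F*\delta)(I_t)=\ell\varphi(t)\,\mathbb Ee^{t\overline Z-\overline Z^2/2}.$$

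Define

$$M(t)=\mathbb E\big[e^{t\overline Z-\overline Z^2/2}\,\mathbf 1\{\overline Z>\zeta\}\big].$$

Either $M\equiv0$, or $\log M$ is convex with derivative at least $\zeta$.

For $-\mu\le t\le T$, split the rest of the expectation into three parts.

- The event $|Z|\le w$ has probability at least $1-2e^{-(z-\zeta)T}$, and it contributes $1+o(1)$.
- The event $w<|Z|\le\ell$ contributes $o(1)$.
- The event $\{|Z|>\ell,\ \overline Z\le\zeta\}$ has probability at most $2T^4e^{-zT}$. The integrand on it is at most $Ce^{\zeta T}$, so it contributes $o(1)$.

For $0\le t\le T-d$, both $n\ell\varphi(t)$ and $m\ell\varphi(t-\mu)$ exceed $e^{dT/2}$ when $n$ is large. Lemma 1 therefore gives

$$\frac{\widehat G(I_t)}{\widehat F(I_t)}=(1+o(1))\,e^{\mu t-\mu^2/2}\,\frac{1+M(t-\mu)}{1+M(t)}. \tag{10}$$

Applied to $\delta^\circ(x)=\delta(x)\mathbf 1\{|x|>w\}$, it also gives

$$(G_m*\delta^\circ)(I_t)\le\ell\varphi(t-\mu)\big\{(1+o(1))M(t-\mu)+o(1)\big\}. \tag{11}$$

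*Step 2: the case $M(\tau)\ge1$.* Since $M(0)<1$, there is $t_0\in(0,\tau]$ with $M(t_0)=1$. Let $x_1=(\mu-d)/2$ and $x_2=(\mu+d)/2$. Let $k\ge\zeta$ be the slope of the chord of $\log M$ over $[t_0-x_2,t_0-x_1]$. By convexity, $(\log M)'\ge k$ to the right of that interval. Hence

$$\log M(t_0-x_1)\le-kx_1,\qquad\log M(t_0+x_1)\ge kx_1 ,$$

and $\log M$ increases by at least $kd$ over $[t_0+x_1,t_0+x_2]$.

Put $L=\log(1+M)$. The function $S(y)=\log(1+e^y)$ is increasing and convex, so

$$L(t_0-x_1)-L(t_0-x_2)\le S(-kx_1)-S(-kx_2),$$

$$L(t_0+x_2)-L(t_0+x_1)\ge S(kx_2)-S(kx_1).$$

Note that $x_1+x_2=\mu$ and $t_0+x_2\le T-d$. As $t$ moves from $t_0+x_1$ to $t_0+x_2$, the logarithm of (10) thus changes by at most

$$\mu d-\int_{x_1}^{x_2}k\tanh(kx/2)\,dx+o(1)\le d\big[\mu-\zeta\tanh\{\zeta(\mu-d)/4\}\big]+o(1).$$

By (9), this is negative for large $n$, which violates (2).

*Step 3: the case $M(\tau)<1$.* Here $y:=M(\tau-\mu)\le e^{-\zeta\mu}$. Let $A$ be the set of points of $I_\tau$ within $w$ of some $X_i$. By Lemma 1,

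$$\widehat F(A)\ge\mathbb P(|Z|\le w)\,F_n([\tau+w,\tau+\ell-w])\ge(1-o(1))\,\ell\varphi(\tau).$$

Let $B$ be the set of points of $[\tau-w,\tau+\ell+w]$ within $2w$ of some $X_i$. This set does not depend on $\delta$. Independence of the two samples gives

$$\frac{\mathbb E\,G_m(B)}{\ell\varphi(\tau-\mu)}\le Cnw\varphi(\tau)\le Ce^{(\mu+4d-\zeta)T/2},$$

which tends to zero by (9). By Markov's inequality, we may assume $G_m(B)=o(\ell\varphi(\tau-\mu))$. Since $\widehat G(A)\le G_m(B)+(G_m*\delta^\circ)(I_\tau)$, (11) yields

$$\frac{\widehat G(A)}{\widehat F(A)}\le e^{\mu\tau-\mu^2/2}\,\{y+o(1)\}. \tag{12}$$

The function $M$ is convex, nonnegative and below one at $\tau$, so $M(\tau-\mu-\ell)\ge y-\ell/\mu$. By (10),

$$\frac{\widehat G(I_{\tau-\ell})}{\widehat F(I_{\tau-\ell})}\ge e^{\mu\tau-\mu^2/2}\Big\{\frac{1+y}2-o(1)\Big\}. \tag{13}$$

We have $(1+y)/2-y\ge(1-e^{-\zeta\mu})/2>0$, and $I_{\tau-\ell}$ lies to the left of $A$. Thus (12) and (13) violate (2). □

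*Proof of Theorem 4.* Let $z<z(\mu)$. The kernel (4) is even and has $\mathbb EZ^2\le C\varepsilon$. By Lemmas 3 and 5, it is concavifying with probability tending to one, and its error is $O_{\mathbb P}(e^{-azT})$. The product $az$ can be taken arbitrarily close to $z(\mu)$.

Now let $z>z(\mu)$. By Lemmas 3 and 6, with probability tending to one,

$$e_n(\mathcal D_{\rm all})\ge ce^{-zT}-\xi_n .$$

Since $\xi_n=O_{\mathbb P}(e^{-T^2/4})$, the two bounds together give $-T^{-1}\log e_n(\mathcal D_{\rm all})\to z(\mu)$ in probability. □
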